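# A Complexity Dichotomy for Smooth Monotone Columnwise Criteria in Orthogonal Rotation to a Target

Claude

*Autonomous unpublished manuscript*

Kiers and Groenen have given a monotonic algorithm for rotating a matrix to a maximal sum of congruences with a target. They left open how the global maximum can be secured, and which matching criterion should be used. The present paper classifies all criteria that sum, over pairs of corresponding columns, a fixed smooth function of the two lengths and the absolute congruence, strictly increasing in the latter. If this function has an explicitly given concave form and can be evaluated efficiently, the global maximum can be computed to any number of digits in polynomial time. If it does not have this form, it is NP-hard to approximate the maximal average per column to within some fixed constant, the number of columns being part of the input. The hard cases include the sum of congruences and the sum of squared congruences. Among the classified criteria that are always maximized by proportional columns, all are hard except one, up to trivial changes. The exception is the sum of squared congruences weighted by the column sums of squares of the rotated matrix.

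Key words: congruence, matching, Procrustes rotation, global optimization, hardness of approximation.

Before two factor solutions are compared, a loading matrix $A$ $(n\times r)$ is usually rotated by an orthonormal matrix $T$ $(r\times r)$ towards a target $B$ $(n\times r)$. The least squares, or Procrustes, rotation is available in closed form (Green, 1952; Cliff, 1966). However, it aims at equal columns, whereas proportional columns suffice for factorial invariance. Brokken (1983) therefore maximized the sum of the congruences $\phi_l$, that is, of the cosines between corresponding columns $A\mathbf t_l$ and $\mathbf b_l$. Koschat and Swayne (1991) preferred the sum of the $\phi_l^2$.

Kiers and Groenen (1996) derived a majorization algorithm for Brokken's criterion. It performed well in their simulations, but they could not guarantee that it finds the global maximum. They also doubted that argument alone can decide between $\phi$ and $\phi^2$. Together, these points raise a question. Which criteria respect proportionality, as Brokken's does, and can also be maximized globally, as the Procrustes criterion can? The purpose of the present paper is to answer this by determining the complexity of every smooth monotone columnwise criterion.

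Let $A$ have full column rank and let $B$ have nonzero columns. Define

$$C\equiv A'A,\qquad \beta_l\equiv\mathbf b_l'\mathbf b_l,\qquad \mathbf w_l\equiv A'\mathbf b_l\beta_l^{-1/2},\qquad p_l\equiv\mathbf t_l'C\mathbf t_l,\qquad q_l\equiv\mathbf w_l'\mathbf t_l,$$

so that $\phi_l=q_lp_l^{-1/2}$. Any measure of agreement that depends only on the lengths of $A\mathbf t_l$ and $\mathbf b_l$ and on their angle is a function of $(p_l,q_l,\beta_l)$. Because columns of $T$ may be reflected, we can ignore the sign of $q_l$. We therefore consider

$$G(T)=\sum_{l=1}^r g(p_l,|q_l|,\beta_l),\qquad G^*\equiv\max_{T'T=I}G(T).\tag{1}$$

The function $g$ is called *admissible* if it is continuous on $\{p>0,\ 0\le q\le p^{1/2},\ \beta>0\}$, twice continuously differentiable in the interior of this set, and strictly increasing in $q$. It is held fixed. The input consists of rational matrices $A$ and $B$ of arbitrary order.

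**Theorem 1.** Let $g$ be admissible.

(i) Suppose that, for a constant $c$,

$$g(p,q,\beta)=cp+h(q^2,\beta),\qquad\text{with }h(\cdot,\beta)\text{ concave for every }\beta.\tag{2}$$

If $h$ can be evaluated in time polynomial in the length of its arguments and the number of digits required, then an orthonormal $T$ with $G(T)\ge G^*-\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

(ii) Suppose that $g$ is not of the form (2). Then there is a $\delta>0$ such that it is NP-hard to compute $G^*/r$ to within $\delta$, and NP-hard to find an orthonormal $T$ with $G(T)/r\ge G^*/r-\delta$. For every $\kappa>1$ this remains true, with $\delta$ depending on $\kappa$, when $n=2r$ and $A$ has condition number at most $\kappa$.

A criterion is said to *respect proportionality* if $T$ maximizes it whenever $AT=BD$ for a positive diagonal matrix $D$.

**Theorem 2.** An admissible $g$ of the form (2) respects proportionality iff $g=cp+\lambda q^2+\mu(\beta)$, for a constant $\lambda>0$ and a function $\mu$. Hence, up to a positive factor and terms not depending on $T$, the only admissible criterion that respects proportionality and does not fall under Theorem 1(ii) is

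$$\sum_{l=1}^r q_l^2=\sum_{l=1}^r(\mathbf t_l'A'A\mathbf t_l)\,\phi_l^2.\tag{3}$$

Theorem 1(i) rests on a known idea. Maximizing (3) is the problem of discriminating pure quantum states, for which a convex relaxation is exact (Kennedy, 1973; Belavkin, 1975; Eldar, Megretski, & Verghese, 2003). The main contribution is the converse, Theorem 1(ii).

The closest earlier hardness results concern particular quadratic functions. Shu (2026) proved that the unbalanced Procrustes problem is NP-hard. Chen and Xia (2026) did so for a quadratic trace function with a linear term of rank one, and the encoding of signs in weakly coupled diagonal blocks used below is akin to their construction. Neither paper obtains a constant approximation gap. The new difficulty here is that the function is not ours to choose: it may depart from (2) only slightly, and only in a small region. This is overcome by grouping the columns of $T$ into large bundles that stay in that region, whatever $g$ does elsewhere.

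In the first section, six lemmas are derived. The second and third sections prove the two parts of Theorem 1. In the fourth section, the classification is summarized and Theorem 2 is proven.

## Some Lemmas for Establishing the Dichotomy

We write $\langle X,Y\rangle=\operatorname{tr}X'Y$, and use $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Euclidean, spectral and nuclear norms. Recall that $|\langle X,Y\rangle|\le\|X\|_2\|Y\|_*$ and $\|X'Y\|_*\le\|X\|\,\|Y\|$. A *contraction* is a matrix with $\|V\|_2\le1$. If $V$ is a $k\times k$ contraction, replacing its singular values by ones gives an orthonormal matrix $\hat V$ with

$$\|V-\hat V\|_*\le k-\|V\|^2,\tag{4}$$

because $1-\sigma\le1-\sigma^2$ on $[0,1]$. Partial derivatives of $g$ are denoted by $g_p$ and $g_q$.

*Lemma 1.* Let $W$ $(r\times r)$ have unit length columns, let $\hat q_l=\mathbf w_l'\mathbf z_l^0$ for a contraction $Z^0$, and let $0<\xi<1$. Let $\tilde W$ satisfy $\|\tilde W-W\|_2\le\xi$ and have no singular value below $\xi/2$. Then the concave function

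$$f(Z)=\min_l(\tilde{\mathbf w}_l'\mathbf z_l-\hat q_l)+\xi\langle\tilde W,Z\rangle$$

is maximized over contractions by an orthonormal $T$. For all contractions $Z$ and all $l$,

$$f(Z)\le f(T)-\tfrac14\xi^2\|Z-T\|^2,\qquad \mathbf w_l'\mathbf t_l\ge\hat q_l-(4r+2)\xi.\tag{5}$$

*Proof.* By the minimax theorem, there are weights $\pi_l\ge0$ with sum 1 such that $\langle M,Z\rangle-\sum_l\pi_l\hat q_l$, with $M=\tilde W\operatorname{Diag}(\pi_l+\xi)$, majorizes $f$ and has the same maximum over contractions. Write $M=TS$, with $T$ orthonormal and $S\succeq\frac12\xi^2I$. From $Z'Z\preceq I$ we have

$$\langle M,T-Z\rangle\ge\tfrac12\operatorname{tr}S(T-Z)'(T-Z)\ge\tfrac14\xi^2\|T-Z\|^2.$$

Hence $f(Z)\le\max f-\frac14\xi^2\|Z-T\|^2$, so $T$ is the maximizer. The second inequality in (5) follows from $f(T)\ge f(Z^0)$ and $|\langle\tilde W,Z\rangle|\le2r$. □

To construct data, it suffices to specify a positive definite $C$, numbers $\beta_l>0$, and vectors $\mathbf w_l$ with $\mathbf w_l'C^{-1}\mathbf w_l<1$. With $\mathbf e_l$ the $l$-th column of $I$, these are produced by

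$$A=\begin{pmatrix}C^{1/2}\\0\end{pmatrix},\qquad \mathbf b_l=\beta_l^{1/2}\begin{pmatrix}C^{-1/2}\mathbf w_l\\(1-\mathbf w_l'C^{-1}\mathbf w_l)^{1/2}\mathbf e_l\end{pmatrix}.\tag{6}$$

We now describe $J$ *bundles* of $m$ columns each. Let $x_0=(\bar p_0,\bar q_0,\bar\beta_0)$ be an interior point with $g_q(x_0)>0$. Let $x_j=(\bar p_j,\bar q_j,\bar\beta_j)$, $j=1,\ldots,J$, differ from $x_0$ by at most $\tau$ in each coordinate.

Split $\mathbb R^r$ into orthogonal subspaces $E_0,\ldots,E_J$ with projectors $\Pi_j$, where $\dim E_j=m-1$ for $j\ge1$. In each of the latter, choose $\mathbf f_{j1},\ldots,\mathbf f_{jm}$ with Gram matrix $I-\mathbf 1\mathbf 1'/m$. Then $\sum_l\mathbf f_{jl}=\mathbf 0$ and $\sum_l\mathbf f_{jl}\mathbf f_{jl}'=\Pi_j$. Let $H=\Pi_0H\Pi_0$ be symmetric with $\|H\|_2\le\tau$, and let $\mathbf z_j\in E_0$ with $\|\mathbf z_j\|\le\zeta$. Set

$$C=H+\sum_{j=0}^J\bar p_j\Pi_j,\qquad \mathbf w_{jl}=\bar q_j\mathbf f_{jl}+\frac{\mathbf z_j}{g_q(x_j)\sqrt m},\qquad \beta_{jl}=\bar\beta_j.\tag{7}$$

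Because $\bar q_0^2<\bar p_0$, the numbers $\mathbf w_{jl}'C^{-1}\mathbf w_{jl}$ stay below a constant smaller than 1 for small $\tau$ and large $m$.

For orthonormal vectors $\mathbf t_{jl}$, let $G_b$ be the sum of their $Jm$ terms in (1). Define the orthonormal vectors $\mathbf v_j\equiv m^{-1/2}\sum_l\mathbf t_{jl}$, and

$$\begin{aligned}L&\equiv G_0+\sum_j\big(g_p(x_j)\mathbf v_j'H\mathbf v_j+\mathbf z_j'\mathbf v_j\big),\\ G_0&\equiv\sum_j\big(mg(x_j)+g_p(x_j)(\bar p_0-\bar p_j)-g_q(x_j)\bar q_j\big).\end{aligned}$$

The next lemma shows that a bundle acts as the single column $\mathbf v_j$, with a quadratic criterion.

*Lemma 2.* There is a $c_0>0$ such that the following holds for all sufficiently small $\tau$ and sufficiently large $m$. All thresholds and constants depend only on $g$, $x_0$ and $\zeta$.

(a) If all $\mathbf w_{jl}'\mathbf t_{jl}\ge0$, then $G_b\le L-c_0\sum_j\|\mathbf v_j-\Pi_0\mathbf v_j\|^2+O(J/m)$.

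(b) For any orthonormal $\mathbf v_1,\ldots,\mathbf v_J\in E_0$, the vectors $\mathbf t_{jl}=\mathbf f_{jl}+m^{-1/2}\mathbf v_j$ are orthonormal and give $G_b=L+O(J/m)$.

*Proof.* Define $\mathbf y_{jl}=\mathbf t_{jl}-m^{-1/2}\mathbf v_j$. This vector is orthogonal to every $\mathbf v_i$ and has the same length as $\mathbf f_{jl}$. Let $\mathbf d_{jl}=\mathbf y_{jl}-\mathbf f_{jl}$, $\rho_{jl}=\|\mathbf d_{jl}\|\le2$, and $\Delta=\sum_{j,l}\rho_{jl}^2$. Then $\sum_l\mathbf d_{jl}=\mathbf 0$, and Bessel's inequality gives

$$\sum_j\|\mathbf v_j-\Pi_0\mathbf v_j\|^2=\sum_{i,l}\sum_j(\mathbf f_{il}'\mathbf v_j)^2=\sum_{i,l}\sum_j(\mathbf d_{il}'\mathbf v_j)^2\le\Delta.\tag{8}$$

We first consider $q_{jl}=\mathbf w_{jl}'\mathbf t_{jl}$. From $\mathbf f_{jl}'\mathbf y_{jl}=1-1/m-\frac12\rho_{jl}^2$ we obtain

$$q_{jl}-\bar q_j=-\tfrac12\bar q_j\rho_{jl}^2+\gamma_{jl},\qquad \gamma_{jl}\equiv\frac1{\sqrt m}\Big(\bar q_j\mathbf f_{jl}'\mathbf v_j+\frac{\mathbf z_j'\mathbf t_{jl}}{g_q(x_j)}\Big)-\frac{\bar q_j}m.\tag{9}$$

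Because $\sum_l(\mathbf f_{jl}'\mathbf v_j)^2\le1$ and $\sum_l(\mathbf z_j'\mathbf t_{jl})^2\le\zeta^2$,

$$\sum_l\gamma_{jl}=\frac{\mathbf z_j'\mathbf v_j}{g_q(x_j)}-\bar q_j,\qquad \sum_l\gamma_{jl}^2=O(1/m).\tag{10}$$

Next we consider $p_{jl}=\mathbf t_{jl}'C\mathbf t_{jl}$. The matrix $C-\bar p_jI$ has spectral norm at most $2\tau$ and annihilates $\mathbf f_{jl}$. Hence $p_{jl}-\bar p_j$ is its quadratic form at $\mathbf d_{jl}+m^{-1/2}\mathbf v_j$, and

$$|p_{jl}-\bar p_j|\le\min\{2\tau,\ 4\tau(\rho_{jl}^2+1/m)\}.\tag{11}$$

The cross products vanish upon summation over $l$, so

$$\sum_l(p_{jl}-\bar p_j)=\bar p_0-\bar p_j+\mathbf v_j'H\mathbf v_j+O\Big(\tau\|\mathbf v_j-\Pi_0\mathbf v_j\|^2+\tau\sum_l\rho_{jl}^2\Big).\tag{12}$$

Dropping the subscripts $jl$, we now show that every column satisfies

$$g(p,q,\bar\beta_j)-g(x_j)-g_p(x_j)(p-\bar p_j)-g_q(x_j)\gamma\le-2c_0\rho^2+O(\gamma^2+m^{-2}).\tag{13}$$

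Take a closed ball around $x_0$, in the interior of the domain, on which $qg_q\ge c_1>0$. If $\rho\le\rho_0$ for a small constant $\rho_0\le1$, then $x_j$ and $(p,q,\bar\beta_j)$ lie in this ball. By Taylor's theorem, (9) and (11), the left hand side of (13) then equals

$$-\tfrac12\bar q_jg_q(x_j)\rho^2+O(\rho^4+\gamma^2+m^{-2}).\tag{14}$$

Fix $\rho_0$, independently of $\tau$ and $m$, so that the term in $\rho^4$ is at most $\frac14c_1\rho^2$.

If $\rho>\rho_0$, let $q^*=\bar q_0(1-\frac14\rho_0^2)$ and $c_2=g(x_0)-g(\bar p_0,q^*,\bar\beta_0)>0$. For small $\tau$ and large $m$, (9) and (10) give $q\le q^*$. By monotonicity and continuity of $g$, the left hand side of (13) is then at most $-\frac12c_2\le-\frac18c_2\rho^2$. Thus (13) holds with $2c_0=\min(c_1/4,\,c_2/8)$.

Summing (13), and using (8), (10) and (12), we find

$$G_b\le L-2c_0\Delta+O(\tau\Delta)+O(J/m).$$

For small $\tau$, (a) now follows from (8). In (b), orthonormality is immediate and all $\rho_{jl}$ are zero, so it suffices to sum the equalities (14) and use (10) and (12). □

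*Lemma 3.* Let $\alpha_1,\ldots,\alpha_9$ be distinct numbers, and let $\delta_{ab}=|\alpha_a-\alpha_b|$. For $a<b$, let $P_{ab}$ and $R_{ab}$ be $k\times k$ matrices of spectral norm at most 3. For $0<\epsilon\le1$, let $Z$ have blocks $Z_{aa}=0$, $Z_{ab}=2\epsilon\delta_{ab}P_{ab}$ and $Z_{ba}=-2\epsilon\delta_{ab}R_{ab}'$. For $V$ $(9k\times9k)$ with blocks $V_{ab}$, and for $k\times k$ matrices $U_a$, define

$$Q(V)=\sum_{a,b}\alpha_a\alpha_b\|V_{ab}\|^2+\langle Z,V\rangle,\qquad F(U_1,\ldots,U_9)=\sum_{a<b}\|U_a'P_{ab}+R_{ab}U_b\|^2.$$

Then, with maxima taken over orthonormal matrices and a constant depending only on the $\alpha_a$,

$$\max Q=k\sum_a\alpha_a^2+\epsilon^2\max F+O(\epsilon^3k).\tag{15}$$

*Proof.* Let $V$ and the $U_a$ be orthonormal. Then

$$Q_1(V)\equiv Q(V)-k\sum_a\alpha_a^2=-\tfrac12\sum_{a,b}\delta_{ab}^2\|V_{ab}\|^2+\langle Z,V\rangle.$$

For a pair $a<b$, write $M_{ab}=U_a'P_{ab}+R_{ab}U_b$, $X=U_a'V_{ab}$ and $Y=-V_{ba}'U_b$. The pair contributes to $Q_1$ the amount

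$$-\tfrac12\delta_{ab}^2(\|X\|^2+\|Y\|^2)+\epsilon\delta_{ab}\langle M_{ab},X+Y\rangle+\epsilon\delta_{ab}\langle U_a'P_{ab}-R_{ab}U_b,\,X-Y\rangle.\tag{16}$$

The first two terms sum to at most $\epsilon^2\|M_{ab}\|^2$, with equality iff $X=Y=\epsilon M_{ab}/\delta_{ab}$.

For the upper bound, let $\Theta=\sum_{a\ne b}\|V_{ab}\|^2$ and take $U_a=\hat V_{aa}$. By (4), $\|V_{aa}-U_a\|_*\le\Theta$. Block $(a,b)$ of $V'V=I$ gives

$$X-Y=(U_a-V_{aa})'V_{ab}+V_{ba}'(U_b-V_{bb})-\sum_{e\ne a,b}V_{ea}'V_{eb}.$$

Hence $\|X-Y\|_*\le3\Theta$, and $Q_1(V)\le\epsilon^2F+O(\epsilon\Theta)$. At a maximizer, $Q_1(V)\ge Q_1(I)=0$. Because $\langle Z,V\rangle=O(\epsilon\sqrt{k\Theta})$, this forces $\Theta=O(\epsilon^2k)$, and the upper bound follows.

For the lower bound, let the $U_a$ maximize $F$. Let $\Omega$ be skew-symmetric, with zero diagonal blocks and $\Omega_{ab}=M_{ab}/\delta_{ab}$ for $a<b$. Take $V=\operatorname{Diag}(U_a)\exp(\epsilon\Omega)$. Because $\|\Omega\|_2=O(1)$, both $X$ and $Y$ equal $\epsilon M_{ab}/\delta_{ab}$ up to $O(\epsilon^2)$ in spectral norm. Thus (16) equals $\epsilon^2\|M_{ab}\|^2+O(\epsilon^3k)$. □

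The next lemma uses property (T) of the group $SL_3(\mathbb Z)$ (Kazhdan, 1967; see Bekka, de la Harpe, & Valette, 2008). This group is generated by the six matrices $I+\mathbf e_i\mathbf e_j'$, $i\ne j$. The property states that there is a constant $K_0$ such that, in every orthogonal representation, a vector moved at most $\epsilon$ by each generator lies within $K_0\epsilon$ of an invariant vector. Its use for separating finite dimensional representations is known from operator theory (Voiculescu, 1990; Pisier, 2014).

*Lemma 4.* For all large $N$ one can construct, in time polynomial in $N$, integers $d\le d_1,\ldots,d_N\le4d$ and orthonormal matrices $P_1=I,P_2,\ldots,P_7$ of order $k=\sum_id_i$ with the following properties. Every *sign matrix* $\Sigma=\operatorname{Diag}(\pm I_{d_1},\ldots,\pm I_{d_N})$ commutes with all $P_a$. Conversely, for every orthonormal $U$ there is a sign matrix with

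$$\|U-\Sigma\|\le2K_0\max_a\|UP_a-P_aU\|.$$

*Proof.* Choose $N$ distinct primes $\ell_i$ between $N^2$ and $2N^2$. The group $SL_3(\mathbb Z)$ acts doubly transitively on the points of the projective plane modulo $\ell_i$. Therefore, only combinations of $I$ and $\mathbf 1\mathbf 1'$ commute with all the corresponding permutation matrices. Restricting these to the vectors with sum zero gives an irreducible representation of dimension $d_i=\ell_i^2+\ell_i$, with which only scalar matrices commute. Let $d=\min_id_i$, and let $P_2,\ldots,P_7$ represent the generators in the direct sum of these representations.

The $d_i$ are distinct. By Schur's lemma, the matrices commuting with all $P_a$ are therefore those of the form $D=\operatorname{Diag}(\lambda_iI_{d_i})$. Property (T), applied to the action by conjugation, gives such a $D$ with $\|U-D\|\le K_0\max_a\|UP_a-P_aU\|$. Take for $\Sigma$ the signs of the $\lambda_i$, with zero counted as positive. This is an orthonormal matrix nearest to $D$, so $\|D-\Sigma\|\le\|D-U\|$. □

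*Lemma 5.* Let $h$ be continuous and strictly increasing on $[0,\infty)$, differentiable on $(0,\infty)$, and not concave. Then there are $\nu,\lambda>0$ such that

$$\chi(s)=h(\nu(1-s^2))+\lambda s,\qquad 0\le s\le1,$$

has exactly two global maximizers, both positive.

*Proof.* Substituting $u=\nu(1-s^2)$, we consider $h(u)+\Lambda\sqrt{\nu-u}$ on $[0,\nu]$, with $\Lambda=\lambda\nu^{-1/2}$. Choose $u_1<u_0<u_2$ such that $h(u_0)$ lies strictly below the chord over $[u_1,u_2]$. The weights that express $\sqrt{\nu-u_0}$ as an average of $\sqrt{\nu-u_1}$ and $\sqrt{\nu-u_2}$ tend to the weights of that chord as $\nu\to\infty$. Hence, for all large $\nu$, the point $u_0$ is not a maximizer for any $\Lambda$.

For $\Lambda=0$ the maximum over $[u_0,\nu]$ exceeds that over $[0,u_0]$, and for large $\Lambda$ the reverse holds. Choose $\Lambda_\nu>0$ for which the two maxima have a common value $M_\nu$. The maximizers then form nonempty compact sets $K_\nu^-$ and $K_\nu^+$, to the left and to the right of $u_0$. The function $h_\nu(u)=M_\nu-\Lambda_\nu\sqrt{\nu-u}$ majorizes $h$ on $[0,\nu]$, with equality exactly on these sets.

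Let $\tilde\nu<\nu$. On $[0,\tilde\nu]$ the difference $h_{\tilde\nu}-h_\nu$ is strictly convex in $y=\sqrt{\nu-u}$, because $(y^2-\nu+\tilde\nu)^{1/2}$ is strictly concave. The difference is nonpositive on $K_{\tilde\nu}^\pm$. Hence $h\le h_{\tilde\nu}<h_\nu$ strictly between $\min K_{\tilde\nu}^-$ and $\max K_{\tilde\nu}^+$, and so

$$\max K_\nu^-\le\min K_{\tilde\nu}^-,\qquad \max K_{\tilde\nu}^+\le\min K_\nu^+.$$

The open intervals $(\min K_\nu^-,\max K_\nu^-)$ are thus disjoint for different $\nu$, so at most countably many are nonempty. The same holds for $K_\nu^+$. For some $\nu$, therefore, both sets are single points. Finally, $u=\nu$ is not a maximizer, because $h$ has a finite derivative there and $\Lambda_\nu>0$. □

*Lemma 6.* Let $S$ be positive definite with diagonal elements $s_i$, let $Z$ be symmetric, and let $X$ and $Y$ be square with $XX'+YY'\preceq I$. Then

$$2\langle Z,Y\rangle\le\operatorname{tr}SZ^2+\operatorname{tr}S^{-1}-\sum_ix_{ii}^2/s_i.\tag{17}$$

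If $XX'+YY'=I$ and $S^{-1}X$ is diagonal, the two sides differ by $\|S^{-1/2}(Y-SZ)\|^2$.

*Proof.* Expanding this squared norm gives

$$2\langle Z,Y\rangle=\operatorname{tr}SZ^2+\operatorname{tr}S^{-1}YY'-\|S^{-1/2}(Y-SZ)\|^2.$$

Furthermore, $\operatorname{tr}S^{-1}YY'\le\operatorname{tr}S^{-1}-\sum_i\mathbf x_i'S^{-1}\mathbf x_i$, and $\mathbf x_i'S^{-1}\mathbf x_i\ge x_{ii}^2/s_i$ by the Cauchy–Schwarz inequality. Both are equalities under the stated conditions. □

## Maximization of G(T) via Convex Programming

In the present section, Theorem 1(i) is proven. Let $g$ have the form (2). The term $c\sum_lp_l=c\operatorname{tr}C$ does not depend on $T$. Define $h_l(x)=h(\|\mathbf w_l\|^2x,\beta_l)-h(0,\beta_l)$, and then normalize $\mathbf w_l$ to unit length, choosing it arbitrarily if it was zero. We must maximize $\sum_lh_l((\mathbf w_l'\mathbf t_l)^2)$. Each $h_l$ is concave and nondecreasing, and $h_l(\theta x)\ge\theta h_l(x)$ for $0\le\theta\le1$.

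We use the following result (Grötschel, Lovász, & Schrijver, 1988, sec. 4.3). A linear function can be maximized to any number of digits in polynomial time over a convex body with known inner and outer balls and a polynomial time approximate membership test. Applied to the region under the graph, this covers both concave maximizations below.

First, we solve to within $\varepsilon/2$ the problem

$$\text{maximize }\sum_lh_l(\mathbf w_l'X_l\mathbf w_l)\quad\text{subject to }X_l\succeq0,\quad\sum_lX_l\preceq I.\tag{18}$$

Its maximum is an upper bound to ours, because $X_l=\mathbf t_l\mathbf t_l'$ is feasible.

Next, for a small $\rho>0$, let $\tilde X_l=(1-\rho)X_l+\rho I/r$ and $\hat q_l=(\mathbf w_l'\tilde X_l\mathbf w_l)^{1/2}\ge(\rho/r)^{1/2}$. The vectors $\mathbf z_l^0=\tilde X_l\mathbf w_l/\hat q_l$ satisfy $\mathbf w_l'\mathbf z_l^0=\hat q_l$. By the Cauchy–Schwarz inequality, $\mathbf z_l^0\mathbf z_l^{0\prime}\preceq\tilde X_l$, so $Z^0$ is a contraction.

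Finally, we apply Lemma 1 with $(4r+2)\xi=\rho(\rho/r)^{1/2}$, obtaining $\tilde W$ by slightly raising the singular values of $W$. By (5), the orthonormal maximizer $T$ of $f$ can be computed to any number of digits, and

$$(\mathbf w_l'\mathbf t_l)^2\ge(1-\rho)^2\hat q_l^2\ge(1-\rho)^3\,\mathbf w_l'X_l\mathbf w_l.$$

The loss relative to the solution of (18) is at most $3\rho\sum_lh_l(1)$. Because $h$ can be evaluated in polynomial time, this sum is at most exponential in a polynomial of the input length. The loss is therefore below $\varepsilon/2$ for a $\rho$ with polynomially many digits. This proves Theorem 1(i).

## Hardness of Maximizing G(T) in All Other Cases

We now prove Theorem 1(ii). Let $\Gamma$ be the adjacency matrix of a cubic graph with $N$ vertices, so that $\|\Gamma\|_2=3$. The size of a *cut* is the number of edges between the two classes of a partition of the vertices, and $\mathrm{mc}$ denotes the largest such size. There is a $\theta>0$ such that it is NP-hard to compute $\mathrm{mc}$ to within $\theta N$ (Berman & Karpinski, 1999; Alimonti & Kann, 2000). It will be shown that $G^*/r$, known to a suitable fixed accuracy, determines $\mathrm{mc}$ this closely. The passage to rational data is treated in the Appendix.

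If $g_p$ is a constant $c$, then $g=cp+h(q^2,\beta)$, with $h(\cdot,\beta)$ defined on $[0,\infty)$. Hence (2) can fail in only two ways: either $g_p$ is not constant, or it is constant and some $h(\cdot,\beta)$ is not concave.

*Case 1: $g_p$ is not constant.* The interior of the domain is convex, so the gradient of $g_p$ is nonzero on some open set. By strict monotonicity, this set contains a point $x_0$ with $g_q(x_0)>0$. Fix $c_0$ and a small $\tau$ as in Lemma 2, with $\zeta=1$. Within $\tau$ of $x_0$, choose nine points at which $g_p$ has distinct values $\alpha_1,\ldots,\alpha_9$.

Take $d$, $k$ and $P_1,\ldots,P_7$ from Lemma 4. Let $P$ be $\Gamma\otimes I_d$, padded with zero rows and columns so that block $(i,j)$ has order $d_i\times d_j$. For $0<\mu\le1$, we apply Lemma 3 with

$$P_{a8}=R_{a8}=I,\quad P_{a9}=R_{a9}=P_a\quad(a\le7),\qquad P_{89}=-R_{89}=\mu^{1/2}P,$$

and with zero matrices for the other pairs. By the parallelogram law,

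$$F=56k-\Phi+\mu\|U_8'P-PU_9\|^2,\qquad \Phi\equiv\sum_{a\le7}\big(\|U_a'-U_8\|^2+\|U_a'P_a-P_aU_9\|^2\big).$$

A sign matrix $\Sigma$ defines a cut, and $\|\Sigma P-P\Sigma\|^2$ is $8d$ times its size. Taking all $U_a=\Sigma$ gives $\Phi=0$, so $\max F\ge56k+8\mu d\,\mathrm{mc}$.

Conversely, $\|U_8P_a-P_aU_9\|^2\le2\Phi$ for all $a\le7$. For $a=1$ this bounds $\|U_8-U_9\|^2$, so that $\|U_8P_a-P_aU_8\|^2\le8\Phi$. By Lemma 4, $U_8$ and $U_9$ lie within $O(\Phi^{1/2})$ of the same sign matrix. Hence

$$F\le56k-\Phi+8\mu d\,\mathrm{mc}+O(\mu\sqrt{k\Phi}).$$

Maximizing the right hand side over $\Phi$, we conclude that

$$\max F=56k+8\mu d\,\mathrm{mc}+O(\mu^2k).\tag{19}$$

We now use (7) with $J=\dim E_0=9k$, so that $r=9km$ and every column belongs to a bundle. The bundles form nine groups of $k$, and group $a$ uses the point at which $g_p=\alpha_a$. In coordinates on $E_0$, take $H=\eta\operatorname{Diag}(\alpha_aI_k)$, and let $\mathbf z_j$ be column $j$ of $\eta Z$. Here $\eta>0$ is small enough to give $\|H\|_2\le\tau$ and $\|\mathbf z_j\|\le1$ for all $\mu,\epsilon\le1$.

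Given any $T$, reflect its columns so that all $q_l\ge0$, and let $V$ be the contraction with columns $\Pi_0\mathbf v_j$. By Lemma 2(a),

$$G(T)\le G_0+\eta Q(V)-c_0(9k-\|V\|^2)+O(k/m).$$

On the set of contractions, the gradient of $Q$ has spectral norm at most a constant $K_1$ that depends only on the $\alpha_a$. By (4), $Q(V)\le Q(\hat V)+K_1(9k-\|V\|^2)$. We fix $\eta\le c_0/K_1$, and use Lemma 2(b) for the reverse inequality, to obtain

$$G^*=G_0+\eta\max Q+O(k/m).$$

Combining this with (15), (19) and $k\le4dN$ gives

$$G^*=c_3k+8\eta\epsilon^2\mu d\left[\mathrm{mc}+N\cdot O\Big(\mu+\frac\epsilon\mu+\frac1{m\epsilon^2\mu}\Big)\right],\tag{20}$$

where $c_3$ does not depend on the graph. Choose the constants $\mu$, $\epsilon$ and $m$, in this order, so that the error inside the brackets is below $\theta N/2$. Because $r\le36mdN$, an estimate of $G^*/r$ to within a sufficiently small constant gives $\mathrm{mc}$ to within $\theta N$.

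*Case 2: $g=cp+h(q^2,\beta)$, and $h\equiv h(\cdot,\bar\beta_0)$ is not concave.* Take $\nu$, $\lambda$ and $\chi$ from Lemma 5, with maximizers $\sigma_1\ne\sigma_2$ and maximum $\chi^*$. Define

$$\psi(s,t)=\tfrac12(\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2)(s+t)-\frac{2s^2t^2}{s+t}.$$

Then $\psi(\sigma_1,\sigma_1)=\psi(\sigma_2,\sigma_2)\equiv\psi_0$. By the inequality of arithmetic and geometric means,

$$\omega\equiv\psi(\sigma_1,\sigma_2)-\psi_0=\frac{\sigma_1^3+\sigma_2^3}2-\frac{2\sigma_1^2\sigma_2^2}{\sigma_1+\sigma_2}>0.$$

For a small $\epsilon>0$, set

$$Z=I+\epsilon\Gamma+\tfrac32\epsilon^2(\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2-1)I,\qquad R(X,Y)=\sum_ih(\nu x_{ii}^2)+\lambda\langle Z,Y\rangle.$$

We will show that

$$\max R=N\chi^*+\lambda\epsilon^2\big(\tfrac32N\psi_0+\omega\,\mathrm{mc}\big)+o(\epsilon^2)N,\tag{21}$$

both subject to $XX'+YY'\preceq I$ and subject to $XX'+YY'=I$. Here $o(\epsilon^2)$ refers to $\epsilon\to0$ and is uniform over graphs.

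Because $\chi(0)=h(\nu)<\chi^*$, we can fix $s_0\in(0,1)$ with $h(\nu)+\lambda s_0<\chi^*$. Note that $\sigma_1,\sigma_2>s_0$. For numbers $s_i\in[s_0,1]$, define

$$D=\operatorname{Diag}(s_i),\qquad K_{ij}=\frac{2\Gamma_{ij}s_i^2s_j^2}{s_i+s_j},\qquad S=D-\epsilon K.$$

The matrices $D^{-1}$, $K$ and $\Gamma$ have bounded spectral norms, so $S$ is positive definite for small $\epsilon$. Writing $\sum_{i\sim j}$ for a sum over edges, we have

$$\operatorname{tr}SZ^2=\sum_is_i+\epsilon^2\sum_{i\sim j}\big((\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2)(s_i+s_j)-4K_{ij}\big)+O(\epsilon^3N),$$

$$\operatorname{tr}S^{-1}=\sum_is_i^{-1}+2\epsilon^2\sum_{i\sim j}K_{ij}+O(\epsilon^3N).$$

Lemma 6 therefore yields

$$R(X,Y)\le\sum_i\Big[h(\nu x_{ii}^2)+\frac\lambda2\Big(s_i+\frac{1-x_{ii}^2}{s_i}\Big)\Big]+\lambda\epsilon^2\sum_{i\sim j}\psi(s_i,s_j)+O(\epsilon^3N).\tag{22}$$

For the upper bound in (21), let $\hat s_i=(1-x_{ii}^2)^{1/2}$ and take $s_i=\max(\hat s_i,s_0)$. The term in brackets is a continuous function $\tilde\chi(\hat s_i)$. It equals $\chi$ on $[s_0,1]$ and is at most $h(\nu)+\lambda s_0$ on $[0,s_0]$. Hence its maximum is $\chi^*$, attained only at $\sigma_1$ and $\sigma_2$.

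Let $e_i$ be the distance from $\hat s_i$ to the nearer of $\sigma_1$ and $\sigma_2$. Rounding each $\hat s_i$ to that value defines a cut. Since $\psi$ is Lipschitz on $[s_0,1]^2$,

$$\sum_{i\sim j}\psi(s_i,s_j)\le\tfrac32N\psi_0+\omega\,\mathrm{mc}+O\Big(\sum_ie_i\Big).$$

For any fixed $e>0$, the difference $\chi^*-\tilde\chi(\hat s_i)$ exceeds a positive constant whenever $e_i\ge e$. Therefore $\tilde\chi(\hat s_i)+O(\epsilon^2e_i)\le\chi^*+o(\epsilon^2)$, which gives the upper bound.

For the lower bound, choose $s_i\in\{\sigma_1,\sigma_2\}$ according to a maximum cut. Let $X=S(D^{-2}-I)^{1/2}$ and $Y_0=SZ$. Then $x_{ii}^2=1-s_i^2$, so each bracket in (22) equals $\chi^*$. From $KD^{-1}+D^{-1}K=2D\Gamma D$ we find, in spectral norm,

$$XX'+Y_0Y_0'=S(D^{-2}+2\epsilon\Gamma)S+O(\epsilon^2)=I+O(\epsilon^2).$$

Because $Y_0^{-1}$ is bounded, $Y=Y_0\big(Y_0^{-1}(I-XX')(Y_0')^{-1}\big)^{1/2}$ is well defined. It satisfies $XX'+YY'=I$ and $\|Y-Y_0\|_2=O(\epsilon^2)$. By Lemma 6, the two sides of (17) differ by only $O(\epsilon^4N)$. Thus (22) holds as an equality, and (21) is proven.

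It remains to realize $R$ by data. Choose an interior point $x_0=(\bar p_0,\bar q_0,\bar\beta_0)$ with $\bar p_0>\nu$ and $g_q(x_0)>0$. Use (7) with $J=N$, all $x_j=x_0$, $H=0$, $\zeta=2\lambda$ and $\dim E_0=2N$. Let $\mathbf u_1,\ldots,\mathbf u_N$ be orthonormal vectors in $E_0$, and let $\mathbf z_j=\lambda\sum_iZ_{ij}\mathbf u_i$. Add $N$ single columns $\mathbf t_i$, with $\mathbf w_i=\nu^{1/2}\mathbf u_i$ and $\beta_i=\bar\beta_0$. Then $r=N(m+1)$, $C=\bar p_0I$, and (6) applies.

For any $T$, reflected as before, the matrices with elements $x_{ij}=\mathbf u_i'\mathbf t_j$ and $y_{ij}=\mathbf u_i'\mathbf v_j$ satisfy $XX'+YY'\preceq I$. Conversely, any pair with $XX'+YY'=I$ arises in this way from an orthonormal basis $\mathbf t_1,\ldots,\mathbf t_N,\mathbf v_1,\ldots,\mathbf v_N$ of $E_0$. Lemma 2 and (21) now give

$$G^*=c_4N+\lambda\omega\epsilon^2\,\mathrm{mc}+o(\epsilon^2)N+O(N/m),\tag{23}$$

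where $c_4$ does not depend on the graph. Choosing the constant $\epsilon$ small, and then $m$ large, we conclude as in Case 1.

In both cases $n=2r$, and the eigenvalues of $C$ lie within $\tau$ of $\bar p_0$, where $\tau$ is as small as we please. Together with the Appendix, this proves Theorem 1(ii).

## Schematic Overview of the Classification

An admissible criterion can be classified as follows.

Step 1. Compute $g_p$. If it is not constant, the criterion is hard.

Step 2. Otherwise, write $g=cp+h(q^2,\beta)$. If $\partial^2h(u,\beta)/\partial u^2>0$ anywhere, the criterion is hard.

Step 3. Otherwise, obtain the global maximum from (18) and Lemma 1.

Table 1 gives the outcome for several criteria. In the table, $\varphi$ is any continuous and strictly increasing function on $[0,1]$ that is twice continuously differentiable on $(0,1)$. For this entry $g_p=-\phi\,\varphi'(\phi)/(2p)$, which cannot be constant.

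TABLE 1. Complexity of Some Matching Criteria

| Criterion | $g(p,q,\beta)$ | Outcome |
|---|---|---|
| Procrustes | $2q\beta^{1/2}-p-\beta$ | Polynomial |
| Criterion (3) | $q^2$ | Polynomial |
| Congruences (Brokken) | $qp^{-1/2}$ | Hard |
| Squared congruences (Koschat and Swayne) | $q^2/p$ | Hard |
| Transformed congruences | $\varphi(qp^{-1/2})$ | Hard |
| Procrustes with weights $1/\beta_l$ | $(2q\beta^{1/2}-p-\beta)/\beta$ | Hard |
| Unsquared column distances | $-(p-2q\beta^{1/2}+\beta)^{1/2}$ | Hard |
| Fourth powers of inner products | $\beta^2q^4$ | Hard |

*Proof of Theorem 2.* We have $\sum_lq_l^2\le\sum_lp_l=\operatorname{tr}C$, with equality iff all $\phi_l^2=1$. Hence every $g$ of the stated form respects proportionality.

Conversely, let $g$ have the form (2) and respect proportionality. Take $r=2$ and targets with arbitrary $\beta_1,\beta_2$ and cosine $\frac12$. Let column $l$ of $A$ be $a_l\beta_l^{-1/2}\mathbf b_l$, with arbitrary $a_l>0$. Rotation over an angle $\vartheta$ gives

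$$q_1=a_1\cos\vartheta+\tfrac12a_2\sin\vartheta,\qquad q_2=a_2\cos\vartheta-\tfrac12a_1\sin\vartheta.$$

The derivative of $G$ must vanish at $\vartheta=0$. With $h_u$ the derivative of $h$ in its first argument, this means that

$$a_1a_2\big(h_u(a_1^2,\beta_1)-h_u(a_2^2,\beta_2)\big)=0.$$

Thus $h_u$ is a constant $\lambda$, which is positive by strict monotonicity. □

## Discussion

Unless P = NP, an admissible criterion that can be approximated in polynomial time to every fixed accuracy per column must have the form (2). In particular, computational complexity does not separate $\phi$ from $\phi^2$, nor from any other admissible transformation of $\phi$. It does single out (3).

Criterion (3) is not new. It is the least squares criterion for the model $A=BDT'+\text{error}$, because the minimum of $\|A-BDT'\|^2$ over diagonal $D$ equals $\operatorname{tr}C-\sum_lq_l^2$. Procrustes methods with such column scalings are discussed by Gower and Dijksterhuis (2004). This is also the model from which Kiers and Groenen generated their data. A possible objection to (3) is that it gives little weight to factors with small sums of squares. Theorem 2 shows that, among admissible criteria that respect proportionality, this weighting cannot be changed without making the problem NP-hard.

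The hardness results concern worst cases with growing $r$, and the constant $\delta$ produced by the proof is very small. They do not conflict with the good performance that Kiers and Groenen observed for three and six factors. Criteria that are not sums over columns, and oblique rotations, are not covered.

Lemma 2 uses only continuity, monotonicity, and smoothness near a single point. It may therefore be of use for other optimization problems over orthonormal matrices in which little is known about the function.

## Appendix

Throughout, computing an orthonormal matrix means computing its elements to a prescribed number of digits. In the present appendix, it is verified that the reductions need only rational data, and that they require no computability assumption on $g$.

Both constructions involve finitely many real constants that do not depend on the graph. The matrix $C$ and the matrix with columns $\mathbf w_l$ are linear combinations, with such constants as coefficients, of a bounded number of matrices of bounded spectral norm. The latter can be computed to any number of digits in polynomial time, by using Helmert bases for the spaces of vectors with sum zero.

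The eigenvalues of $C$ and the $\beta_l$ stay in a fixed compact interval of positive numbers, and $\mathbf w_l'C^{-1}\mathbf w_l$ stays away from 1. Hence (6) is uniformly continuous, independently of $r$. For any fixed $\delta_1>0$, fixed rational approximations to the constants therefore allow us to compute rational $\tilde A$ and $\tilde B$ in polynomial time, with $\|A-\tilde A\|_2\le\delta_1$ and $\|\mathbf b_l-\tilde{\mathbf b}_l\|\le\delta_1$ for all $l$.

For every $T$, this changes each triple $(p_l,|q_l|,\beta_l)$ by $O(\delta_1)$, within a fixed compact set on which $g$ is uniformly continuous. Thus $G(T)/r$ changes by an arbitrarily small constant, uniformly in $T$ and in the graph. The condition number of $A$ also changes arbitrarily little. The constants in (20) and (23) are likewise needed only to a fixed accuracy.

Finally, by the same uniform continuity, a fixed finite table of approximate values of $g$ suffices to evaluate $G(T)/r$ to any fixed accuracy. A nearly optimal $T$ therefore yields an estimate of $G^*/r$, so finding such a $T$ is NP-hard as well.
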